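\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ra}{\rightarrow}
\newcommand{\BASE}{\mathcal{BASE}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HB}{\hfill$\Box$}

\title{Supports viewed as Counterexamples:\\
A Short Proof of a Theorem of Apt and Monfroy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider constraint satisfaction problems that arise by restricting
predefined constraints to smaller domains. Apt and Monfroy showed that such a
problem is arc consistent iff it is closed under all membership rules valid for
the predefined constraints. Here, as in their proof, ``closed'' means that no
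such rule can remove a value from a domain.

We give a shorter proof of this theorem, for all arities and for arbitrary
domains. It rests on one observation: a tuple that supports a value is the same
thing as a tuple that refutes the rules that would remove this value. The same
argument yields their result that equality rules suffice when the predefined
domains have at most two elements, provided the current domains are non-empty.
\end{abstract}

\section{Introduction}

\subsection{Background}

Arc consistency, due to \cite{Mac77} for binary constraints and treated for all
arities in \cite{MM88}, demands that each value of each variable of a
constraint occur in some tuple of that constraint. Such a tuple is called a
\emph{support} of the value.

Apt and Monfroy \cite{AM99,AM01} proposed to enforce this property by means of
\emph{membership rules}. An example is
\[
x \in \{1,2\},\ y \in \{0\} \ra z \neq 3,
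\]
which deletes $3$ from the domain of $z$ once the domains of $x$ and $y$ lie
within $\{1,2\}$ and $\{0\}$. The rules are extracted from a stock of
predefined constraints and are then applied to constraint satisfaction
problems (CSP's) built from this stock. The central result of \cite{AM01},
Theorem~9.3, says that such a CSP is arc consistent exactly when no valid
membership rule can delete a value. (All numbers of statements from
\cite{AM99,AM01} refer to the arXiv versions.)

\subsection{Overview of the Proof}

The original proof starts from a value without support, selects the variables
whose domains have shrunk, forms a rule on them, and verifies by cases that
this rule is valid.

We read the definition in the opposite direction. To say that no valid rule can
delete a value is to say that \emph{every rule that can delete a value has a
counterexample}. Arc consistency says that \emph{every value has a support}.
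Both statements ask for a tuple, and the same tuple serves in both. So no
variables have to be selected and no rule has to be proved valid. The proof
uses only the definitions. In particular, the domains may be empty or infinite.

\subsection{Organization of the Paper}

Section~\ref{sec:defs} contains the definitions and an example. The theorem is
proved in Section~\ref{sec:main}. In Section~\ref{sec:equality} we apply the
argument to equality rules, and in Section~\ref{sec:variants} we discuss the
other wordings of closure that occur in \cite{AM01}. Earlier work is reviewed
in Section~\ref{sec:related}, and Section~\ref{sec:conclusions} concludes.

\section{Constraints and Rules}
\label{sec:defs}

A \emph{constraint} on the variables $x_1,\ldots,x_n$ with the domains
$D_1,\ldots,D_n$ is a subset of $D_1\times\cdots\times D_n$. The $j$th
component of a tuple $d$ is written $d_j$. A \emph{CSP} consists of finitely
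many variables, each with a domain, and finitely many constraints on
subsequences of these variables.

\begin{definition}
\leavevmode
\begin{itemize}
\item A constraint $C\subseteq D_1\times\cdots\times D_n$ is \emph{based on} a
constraint $E\subseteq U_1\times\cdots\times U_n$ if $D_j\subseteq U_j$ for all
$j$ and
\begin{equation}\label{eq:based}
C = E\cap(D_1\times\cdots\times D_n).
\end{equation}

\item A CSP $\PP$ is \emph{based on} a CSP $\BASE$ if each of its constraints
$C$ is based on some $E$ obtained from a constraint of $\BASE$ by permuting the
coordinates. We fix one such $E$ for each $C$ and call it the \emph{base} of
$C$.

\item A \emph{support} in $C$ of the value $a\in D_i$ of $x_i$ is a tuple
$d\in C$ with $d_i=a$. The constraint $C$ is \emph{arc consistent} if for all
$i$ each $a\in D_i$ has a support. \HB
\end{itemize}
\end{definition}

From now on $C$, $E$, $D_j$ and $U_j$ are as in this definition. The following
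notions are those of \cite[Definitions 6 and 7]{AM99}, where membership rules
are called inclusion rules. We do not require the domains to be finite or
non-empty.

\begin{definition}\label{def:rules}
A \emph{membership rule} is an expression
\begin{equation}\label{eq:rule}
(x_j\in S_j)_{j\in J} \ra x_i\neq a,
\end{equation}
where $i\in[1..n]$, $a\in U_i$, $J\subseteq[1..n]-\{i\}$, and
$S_j\subseteq U_j$ for $j\in J$.
\begin{itemize}
\item The rule is \emph{valid} for $E$ if it has no \emph{counterexample}, that
is, no $d\in E$ such that $d_j\in S_j$ for all $j\in J$ and $d_i=a$.

\item $C$ is \emph{closed} under the rule unless the rule \emph{fires}, that
is, unless $D_j\subseteq S_j$ for all $j\in J$ and $a\in D_i$.

\item $C$ is \emph{membership rule consistent} if it is closed under every
membership rule valid for its base $E$. \HB
\end{itemize}
\end{definition}

Each notion of consistency is extended to CSP's by requiring it of all
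constraints.

\begin{example}\label{exa:less}
Let $E$ be the relation $x_1<x_2$ on $\{0,1,2,3\}$, and let $D_1=\{1,2\}$ and
$D_2=\{1,3\}$, so that $C=\{(1,3),(2,3)\}$. Both of the rules
\[
x_1\in\{1,2\}\ra x_2\neq 3
\qquad\text{and}\qquad
x_1\in\{1,2\}\ra x_2\neq 1
\]
fire. The counterexamples to the first are $(1,3)$ and $(2,3)$, which are the
supports of the value $3$ of $x_2$. The second has no counterexample, and the
value $1$ of $x_2$ has no support. \HB
\end{example}

\section{Membership Rules and Arc Consistency}
\label{sec:main}

We can now prove Theorem 9.3 of \cite{AM01}.

\begin{theorem}[Apt and Monfroy]\label{thm:main}
For a CSP based on a CSP $\BASE$, arc consistency is equivalent to membership
rule consistency in the sense of Definition~\ref{def:rules}.
\end{theorem}

\begin{proof}
Fix a constraint $C$ with the base $E$. By contraposition, $C$ is membership
rule consistent iff every rule that fires has a counterexample.

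\smallskip\noindent
($\Rightarrow$) Let the rule \eqref{eq:rule} fire. Then $a\in D_i$, so $a$ has
a support $d\in C\subseteq E$. As $d_j\in D_j\subseteq S_j$ for $j\in J$ and
$d_i=a$, this $d$ is a counterexample.

\smallskip\noindent
($\Leftarrow$) Let $a\in D_i$. The rule
\begin{equation}\label{eq:full}
(x_j\in D_j)_{j\neq i}\ra x_i\neq a
\end{equation}
fires, so it has a counterexample $d\in E$. As $d_j\in D_j$ for $j\neq i$ and
$d_i=a\in D_i$, by \eqref{eq:based} this $d$ is a support of $a$.
\end{proof}

\section{Equality Rules and Arc Consistency}
\label{sec:equality}

An \emph{equality rule} is a rule \eqref{eq:rule} in which each $S_j$ is a
singleton. It fires if $D_j=S_j$ for all $j\in J$ and $a\in D_i$. We call $C$
\emph{rule consistent} if no equality rule valid for $E$ fires. The above proof
also gives Theorem 8.2 of \cite{AM01} and, for non-empty domains, Theorem 8.4.

\begin{corollary}\label{cor:equality}
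Let $\PP$ be a CSP based on $\BASE$.
\begin{enumerate}
\item[(i)] Arc consistency of $\PP$ implies its rule consistency.
\item[(ii)] The converse holds if the domains of $\BASE$ have at most two
elements and the domains of $\PP$ are non-empty.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) An equality rule that fires also fires as a membership rule, so
Theorem~\ref{thm:main} applies.

(ii) Let $a\in D_i$. Each $D_j$ equals $U_j$ or is a singleton. Erase from
\eqref{eq:full} the atoms with $D_j=U_j$. Every tuple of $E$ satisfies them, so
the counterexamples do not change. What remains is an equality rule that fires.
Hence \eqref{eq:full} has a counterexample, which as before is a support of
$a$.
\end{proof}

Neither assumption in (ii) can be dropped. In Example~\ref{exa:less} no domain
is a singleton, so an equality rule can fire only if its premise is empty. The
valid rules of this form are ${}\ra x_1\neq 3$ and ${}\ra x_2\neq 0$, and they
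do not fire. So $C$ is rule consistent without being arc consistent.

The same happens for $E=\{0,1\}^2$, $D_1=\emptyset$ and $D_2=\{0,1\}$, since no
equality rule is valid for this $E$. Non-emptiness is assumed in
\cite[Definition 4]{AM99}, but is not repeated in the statement of Theorem 8.4
of \cite{AM01}.

\section{Variants of the Definitions}
\label{sec:variants}

Closure as defined above is the notion with which Theorem 9.3 is proved in
\cite{AM01}. It also matches the way the rules are interpreted in the
introduction of that paper and executed in its implementation. Two other
wordings occur there.

In \cite[Definition 5.1]{AM01} a constraint counts as closed under a rule if
all its tuples satisfy the conclusion whenever all of them satisfy the premise.
This cannot be the meaning intended in the theorem. Taken literally, it makes
every subset of $E$ closed under every rule valid for $E$, including the
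constraint $C$ of Example~\ref{exa:less}, which is not arc consistent.

In \cite[Section 2]{AM01} closure means that no rule has a \emph{relevant
application}, where the premise is tested on the tuples of $C$ and the
conclusion on the domain. Our proof covers this variant. It also covers rules
in which $x_i$ occurs in the premise, as allowed in \cite{BA05}.

\begin{note}
Theorem~\ref{thm:main} remains true after either or both of the following
changes:
\begin{enumerate}
\item[(i)] the rule \eqref{eq:rule} is said to fire when all tuples of $C$
satisfy its premise and $a\in D_i$;
\item[(ii)] rules with $i\in J$ are admitted.
\end{enumerate}
\end{note}

\begin{proof}
The ($\Rightarrow$) part uses only that, for a rule that fires, $a\in D_i$ and
the tuples of $C$ satisfy the premise. The ($\Leftarrow$) part uses only that
\eqref{eq:full} is a rule and that it fires. Both facts survive the changes.
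\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{The Original Proof}

Theorem~\ref{thm:main} was announced without proof in \cite{AM99}. The proof in
\cite{AM01} is the only earlier complete one known to us, and ours descends
from it. Our ($\Rightarrow$) part is their argument stated directly instead of
by contradiction. The saving is in the ($\Leftarrow$) part, where the original
\begin{enumerate}
\item compares each $D_j$ with $U_j$ and extracts the subsequence $X$ of the
variables other than $x_i$ for which the two differ;
\item forms a rule whose premise involves $X$ only;
\item argues that each tuple of $E$ satisfying this premise belongs to $C$,
treating separately the variables in $X$ and those outside it;
\item deduces that the rule is valid and that $C$ is not closed under it.
\end{enumerate}

The rule \eqref{eq:full} is their rule with the vacuous atoms left in. This
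removes step~1 and the distinction between $X$ and its complement. The sets
$U_j$ play no role in the argument, and steps 3 and 4 shrink to one appeal to
\eqref{eq:based}. The erasure of vacuous atoms, which we take from their proof,
is needed only for Corollary~\ref{cor:equality}(ii).

Working with counterexamples also avoids a small slip. The claim in step~3 can
fail, because $x_i$ lies outside $X$ even when $D_i\neq U_i$. For instance, let
$E$ be the equality relation on $\{0,1\}$, and let $D_1=\{0\}$, $D_2=\{1\}$ and
$i=2$. Then $(0,0)$ satisfies the premise $x_1\in\{0\}$ but is not in $C$. The
remedy is to consider only the tuples with $d_i=a$, and counterexamples have
this property by definition.

\subsection{Propagation Rules and Explanations}

Choi, Lee and Stuckey \cite[Lemma 2.5]{CLS07} proved, for finite domains, that
the propagator enforcing arc consistency for a constraint implements exactly
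the propagation rules implied by that constraint. This contains the
($\Rightarrow$) part of Theorem~\ref{thm:main} in their setting. For the
converse one needs in addition that each deletion made by the propagator is
made by one of these rules, which is the role of \eqref{eq:full}. Propagators
are similarly represented by clauses in \cite{OSC07}.

We claim no novelty for the rule \eqref{eq:full} itself. Giving the whole
current state as the reason for a deletion is the familiar trivial explanation,
see, e.g., \cite{JO01}. As we recall it, premises padded with vacuous atoms
also appear in the work on incremental generation of membership rules
\cite{BM03,Bra04}, although we have not compared our argument with these two
texts in detail. None of the cited results is used in our proofs.

\section{Conclusions}
\label{sec:conclusions}

The theorem of Apt and Monfroy was elementary to begin with, and our
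contribution is limited to its proof. Once membership rule consistency is read
as a demand for counterexamples, each implication consists of taking the tuple
provided by one definition and handing it to the other. We did not address the
algorithms of \cite{AM01} that generate minimal rules, on which the theorem
does not depend.

\end{document}
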